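# A Universal Error Bar for the Free Variational Approximation to Convex Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational method of Engelhardt and Levit approximates a large-$N$ model of $D$ hermitian matrices by matrices which are free after a linear change of variables. This paper asks how wrong the method can be in the worst case. For every single-trace polynomial action which is convex at all matrix sizes and confining, the error in the large-$N$ free energy per $N^2$ is shown to be at most $3D/2$, whatever the degree and the couplings. The constant $3/2$ cannot be lowered below $\ln 2-1/4$, and for commuting variables no such constant exists. In quantum mechanics with the same potentials, the semicircular variational energy with Planck's constant halved is a lower bound on the large-$N$ ground state energy.

## I. Introduction

Variational methods are valued in the study of large-$N$ matrix models because they remain usable at strong coupling. A single matrix can be solved through its eigenvalues, Ref. [1]. With several interacting matrices the relative orientations matter as well, and exact solutions are rare. Voiculescu's free random variables, Refs. [2], [3], describe the case in which these orientations are completely random.

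Engelhardt and Levit, Ref. [4], built an approximation scheme on this case. One substitutes $M_i=\sum_j c_{ij}B_j$, replaces the action by its "free partner", in which the $B_j$ are treated as free, and optimizes over $c$. They found good agreement with simulations in most of their examples, but had no estimate of the error. A related variational principle, with semicircular trial variables, was studied in Ref. [5].

The estimates available since then depend on the model or on the dimension. Convergent expansions control the free energy at weak coupling, Ref. [6], and the bootstrap gives numerical bounds one model at a time, Ref. [7]. For commuting variables, Ref. [8] bounds the mean field error of a uniformly convex action through its mixed second derivatives and its modulus of convexity. Expected norms of isotropic log-concave vectors in $\mathbb R^n$ agree with their Gaussian values up to a factor of order $\sqrt{\ln n}$, cf. Refs. [9], [10], [11]. That factor is unavoidable in general, and it diverges for $n=DN^2$.

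The question raised here is whether the free approximation has an error bar which does not depend on the action at all. For convex confining single-trace polynomial actions it does. Let $f_N$ be the exact free energy per $N^2$, let $f_{\rm free}$ be the optimum of Ref. [4], and let $f_{\rm sc}$ be the optimum over semicircular variables only. It will be shown that

$$
f_{\rm sc}-\tfrac32 D\ \le\ \liminf_{N\to\infty} f_N\ \le\ \limsup_{N\to\infty} f_N\ \le\ f_{\rm free}\ \le\ f_{\rm sc}. \tag{1}
$$

For the ground state energy per $N^2$ in the same potentials,

$$
e_{\rm sc}(\hbar/2)\ \le\ \liminf_{N\to\infty} e_N(\hbar)\ \le\ \limsup_{N\to\infty} e_N(\hbar)\ \le\ e_{\rm sc}(\hbar). \tag{2}
$$

In each line the first inequality is the new one.

The proofs, given in Section II, pass to a corner of the matrices. Corners realize free convolution powers, Ref. [12], whose strong regularizing effect was discovered in Ref. [13]; their entropy was studied in Ref. [14]. Also borrowed are Boolean cumulants, Ref. [15], which serve here as a positive free Stein kernel, cf. Ref. [16], and Gaussian interpolation, Ref. [17]. Appendix A uses a Fock space estimate of the type found in Ref. [18]. Section III contains examples. They show that the best constant in (1) is at least $\ln2-\frac14$, even for the difference $f_{\rm free}-f_N$, and that the analogue for commuting variables fails.

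## II. Error Bounds for the Variational Method

### A. The Variational Problem

Let $V$ be a self-adjoint polynomial in $D$ noncommuting letters, and let $\operatorname{tr}$ be the normalized trace. The polynomial is called *convex* if $\operatorname{tr}V(M)$ is a convex function of the hermitian $D$-tuple $M$ for every matrix size. It is called *confining* if $\operatorname{tr}V(M)\ge a\sum_i\operatorname{tr}M_i^2-b$, with $a>0$ and $b$ independent of the size.

Let $dM$ be $(N/2\pi e)^{DN^2/2}$ times the Euclidean volume of the metric $\sum_i\operatorname{Tr}M_i^2$. A random tuple $X$ with density $\rho$ has entropy $h(X)=-N^{-2}\mathbb E\ln\rho(X)$. With this normalization, a GUE tuple with real covariance $\mathbb E\operatorname{tr}X_iX_j=\Lambda_{ij}$ has $h=\frac12\ln\det\Lambda$. Its large-$N$ limit is the semicircular family $s_\Lambda$. Limiting traces are denoted by $\tau$.

The quantities in (1) are

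$$
f_N=-N^{-2}\ln\int e^{-N^2\operatorname{tr}V(M)}dM=\min_X\,[\mathbb E\operatorname{tr}V(X)-h(X)], \tag{3}
$$

$$
f_{\rm free}=\inf_{c,b}\Big[\tau V(cb)-\sum_j\chi(b_j)-\ln|\det c|\Big],\qquad
f_{\rm sc}=\inf_{m,\Lambda}\Big[\tau V(m+s_\Lambda)-\tfrac12\ln\det\Lambda\Big]. \tag{4}
$$

Here $c$ is real and invertible, $m\in\mathbb R^D$, and the $b_j$ are bounded free self-adjoint variables. If $b_j$ has distribution $\mu_j$, then $\chi(b_j)=\frac14+\iint\ln|\lambda-\lambda'|\,d\mu_j\,d\mu_j$.

The inequality $\limsup f_N\le f_{\rm free}$ is the variational bound of Ref. [4]. It follows from (3) by taking independent unitarily invariant matrices for the $b_j$, cf. Refs. [2], [3]. Shifted semicircular $b_j$ give $f_{\rm free}\le f_{\rm sc}$.

In the quantum case, $N^2e_N(\hbar)$ is the lowest eigenvalue of $-\frac{\hbar^2}{2N}\nabla^2+N\operatorname{Tr}V$. Gaussian wave functions give the upper bound in (2), with

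$$
e_{\rm sc}(\hbar)=\inf_{m,\Lambda}\Big[\frac{\hbar^2}{8}\operatorname{Tr}\Lambda^{-1}+\tau V(m+s_\Lambda)\Big]. \tag{5}
$$

A family of random tuples $X$, given along some sequence $N\to\infty$, will be called a *regular ensemble* with limit $x$ if three conditions hold:

- its law is invariant under simultaneous unitary conjugation;
- $\sup_N\mathbb E\|X_i\|^p<\infty$ for all $i$ and $p$;
- $\operatorname{tr}w(X)\to\tau w(x)$ in probability for every word $w$.

Put $m_i=\tau(x_i)$, and write $x'\prec x$ if $\tau V(x')\le\tau V(x)$ for all convex $V$. The bound (1) rests on the following statement, in which the ensemble need not come from a convex action.

*If a regular ensemble has limit $x$ and $h(X)\to h>-\infty$, then there is a real positive definite $\Lambda$ with*

$$
m+s_\Lambda\prec x,\qquad \tfrac12\ln\det\Lambda\ge h-\tfrac32D. \tag{6}
$$

This is proved in the next four subsections. Subsequences are taken freely. Constants $K$ may depend on $D$ and on the ensemble, but not on $N$ or on the parameters $k$ and $\delta$ introduced below.

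### B. Corners and Columns

Let $X_{[k]}$ be the tuple of upper left $k\times k$ corners. Fix an integer $n\ge2$ and let $l/N\to1/n$. By asymptotic freeness, Ref. [2], the corners $X_{[l]}$ form a regular ensemble. Its limit $y$ is the compression of $x$ by a free projection of trace $1/n$. One has $\tau(y_i)=m_i$ and

$$
y\prec x. \tag{7}
$$

Indeed, cut the indices into $n$ nearly equal intervals and conjugate by an independent random sign on each. Averaging deletes the off-diagonal blocks, so deleting them cannot increase a convex $\operatorname{tr}V$. Each remaining block is distributed as a corner.

Define numbers $\beta_{ij}(u)$, for words $u$, by requiring for all words $w$ that

$$
\tau\big((y_i-m_i)w\big)=\sum_j\ \sum_{w=u\,y_j\,u'}\beta_{ij}(u)\,\tau(u'). \tag{8}
$$

Taking $w=uy_j$ determines $\beta_{ij}(u)$ from shorter words. These are Boolean cumulants of $y$, and they are extended linearly to polynomials $u$.

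For $l\le k<N$, let $v\in\mathbb C^D\otimes\mathbb C^k$ be the column adjacent to $X_{[k]}$, with entries $v_i(a)=X_i(a,k+1)$. Then

$$
\beta_{ij}(u)=\lim\mathbb E\;v_i^*\big(u(X_{[l]})\oplus0\big)v_j. \tag{9}
$$

By permutation invariance it suffices to check this for $k=l$. Let $e$ be the last basis vector of $\mathbb C^{l+1}$. Split each path of matrix indices at its first return to $l+1$. This shows that (8) holds exactly for $X_{[l+1]}$ in the state $\langle e,\cdot\,e\rangle$, with $m_i$ replaced by $X_i(l+1,l+1)$ and $\beta_{ij}(u)$ by $v_i^*u(X_{[l]})v_j$.

By invariance, $e$ may be replaced by a uniformly random unit vector. Hence $\langle e,w(X_{[l+1]})e\rangle\to\tau w(y)$ in every $L^p$, $p<\infty$. Induction on the length of $u$ gives (9).

### C. Comparison with Semicircular Variables

A $D\times D$ matrix $q=(q_{ij})$ of polynomials will be called *positive* if $q(A)\ge0$ for every tuple $A$ of hermitian matrices. Suppose that a hermitian matrix $\Lambda\ge0$ satisfies

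$$
\sum_{ij}\beta_{ij}(q_{ij})\ \ge\ \sum_{ij}\Lambda_{ji}\,\tau q_{ij}(y)\qquad\text{for all positive }q. \tag{10}
$$

It will now be shown that this implies

$$
m+s_{\operatorname{Re}\Lambda}\prec y. \tag{11}
$$

Let $V$ be convex. Take $s=s_{\operatorname{Re}\Lambda}$ free from $y$, and interpolate by

$$
z=m+\sqrt\theta\,(y-m)+\sqrt{1-\theta}\,s,\qquad 0<\theta<1 .
$$

On words, define $\partial_jw=\sum u\otimes u'$ and $\mathcal D_jw=\sum u'u$, both sums running over the decompositions $w=uy_ju'$. Write $\partial_j\mathcal D_iV=\sum a_{ij}\otimes b_{ij}$, with the summation index suppressed. Exchanging $i$ and $j$ exchanges the two factors.

Let $\mathcal E$ be the planar Wick contraction of the letters $s$ in a formal word in $y,s$. It sums over their noncrossing pairings, with weight $\operatorname{Re}\Lambda_{ij}$ for each pair. The product of the letters $y$ in each enclosed region is replaced by its trace, while the letters outside all arcs are kept.

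The free Wick formula gives $\tau(P)=\tau(\mathcal EP)$ and $\tau(y_iP)=\tau(y_i\mathcal EP)$. Moreover $\partial_j\mathcal E=(\mathcal E\otimes\mathcal E)\partial_j$, because a letter $y_j$ is kept exactly when no arc passes over it. Put

$$
q_{ij}=\sum\mathcal E[a_{ij}(z)]\;\tau b_{ij}(z).
$$

Equation (8) and the Wick formula then give, respectively,

$$
\tau\big((y_i-m_i)\mathcal D_iV(z)\big)=\sqrt\theta\sum_j\beta_{ij}(q_{ij}),\qquad
\tau\big(s_i\mathcal D_iV(z)\big)=\sqrt{1-\theta}\sum_j\operatorname{Re}\Lambda_{ij}\,\tau q_{ij}.
$$

Since $\tau q_{ij}$ is symmetric in $i$ and $j$, it follows that

$$
\frac{d}{d\theta}\tau V(z)=\frac12\sum_{ij}\big[\beta_{ij}(q_{ij})-\Lambda_{ji}\,\tau q_{ij}\big]. \tag{12}
$$

It remains to verify that $q$ is positive. The second derivative of $\operatorname{Tr}V$ at a matrix tuple $Z$, in a direction $\Delta$, is $\sum_{ij}\sum\operatorname{Tr}(\Delta_ia_{ij}(Z)\Delta_jb_{ij}(Z))\ge0$. Take $\Delta_i=\zeta_ie^*+e\zeta_i^*$ with arbitrary vectors $\zeta_i$, and average over unit vectors $e$. Terms with two factors $e$, or two factors $e^*$, drop out. The other two terms have equal sums. Hence

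$$
\sum_{ij}\zeta_i^*\Big[\sum a_{ij}(Z)\operatorname{tr}b_{ij}(Z)\Big]\zeta_j\ge0. \tag{13}
$$

Now fix a matrix tuple $A$. Regularity provides deterministic tuples $Y_N$ of bounded norm and growing size whose traces converge to those of $y$. Apply (13) to

$$
Z=m+\sqrt\theta\,(A\oplus Y_N-m)+\sqrt{1-\theta}\,T,
$$

where $T$ is a GUE tuple with covariance $\operatorname{Re}\Lambda$. Average over $T$ by Wick's theorem. Crossing pairings, and pairings which join $a_{ij}$ to $b_{ij}$, carry negative powers of the size. The expectation of the bracket is therefore $q_{ij}(A\oplus Y_N)+o(1)$ in norm. Choosing the $\zeta_i$ in the first summand gives $q(A)\ge0$.

By (10) the derivative (12) is nonnegative, which proves (11).

### D. The Covariance of a Column

Fix $0<\delta\le1$. For $1\le k<N$, with $v$ the column adjacent to $X_{[k]}$, define operators on $\mathbb C^D\otimes\mathbb C^k$ by

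$$
C_k=N\,\mathbb E[vv^*\mid X_{[k]}],\qquad R_k=(C_k+\delta)^{-1}.
$$

Their laws are invariant under conjugation by $1\otimes U(k)$. Denote their diagonal $D\times D$ blocks by a subscript $aa$, and put

$$
G_k=\frac1k\sum_{a=1}^k(R_k)_{aa},\qquad \Theta_k=\mathbb E\,G_k^{-1}.
$$

Invariance gives $\mathbb E|X_i(1,2)|^4\le K/N^2$, so the blocks $(C_k)_{aa}$ are bounded in $L^2$. Operator convexity of the inverse gives

$$
\big((R_k)_{kk}\big)^{-1}\le(C_k)_{kk}+\delta,\qquad G_k^{-1}\le\frac1k\sum_a(C_k)_{aa}+\delta. \tag{14}
$$

Both left hand sides are thus bounded in $L^2$. In particular $\Theta_k\le K$.

Suppose that $k/N\to t>1/n$ and $\Theta_k\to\Theta$. Then the inequality (10) holds with

$$
\Lambda=\frac1n\Big[\Big(1-\frac1{nt}\Big)\Theta-\delta\Big], \tag{15}
$$

and hence with every smaller $\Lambda$.

To prove this, let $q$ be positive and set $\hat q=q(X_{[l]})\oplus0$. By (9), the left hand side of (10) equals $\lim N^{-1}\mathbb E\operatorname{Tr}C_k\hat q$. Let $P$ project onto the first $l$ coordinates of $\mathbb C^k$. Put $\alpha=1/(nt)$ and fix $\eta>0$. Appendix A, applied to $R_k+\eta$, shows that the negative part of

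$$
P\big[(R_k+\eta)^{-1}-(1-\alpha)(G_k+\eta)^{-1}\otimes1\big]P
$$

has trace $o(N)$ in $L^2$. Now $C_k+\delta\ge(R_k+\eta)^{-1}$, while $\hat q=P\hat qP\ge0$ has operator norm bounded in $L^2$. Also $\operatorname{tr}q_{ij}(X_{[l]})\to\tau q_{ij}(y)$ in $L^2$. Therefore

$$
\frac1N\mathbb E\operatorname{Tr}(C_k+\delta)\hat q\ \ge\ \frac{1-\alpha}{n}\sum_{ij}\big[\mathbb E(G_k+\eta)^{-1}\big]_{ji}\,\tau q_{ij}(y)-o(1).
$$

By (14), $\mathbb E(G_k+\eta)^{-1}\ge\Theta_k-\eta\,\mathbb EG_k^{-2}\ge\Theta_k-K\eta$. Letting first $N\to\infty$ and then $\eta\to0$ gives (15).

### E. Calculation of the Entropy

The entropy will now be used to find a corner for which $\Theta_k$ has a large determinant. Put $L_k=\mathbb E\ln\det C_k$ and $L_0=0$.

Reveal the matrices column by column. Gaussian vectors maximize entropy at given second moments, so the column adjacent to $X_{[k]}$ contributes at most $L_k$ to $N^2h(X)$. Each diagonal entry contributes at most $\frac12\ln(KN)$. Thus

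$$
N^2h(X)\le\sum_{k=1}^{N-1}L_k+O(N\ln N). \tag{16}
$$

In particular all $L_k$ are finite, and the $C_k$ are almost surely invertible.

Let $C_k'$ be obtained from $C_k$ by deleting the coordinate $a=k$. Permutation invariance gives $\mathbb E[C_k'\mid X_{[k-1]}]=C_{k-1}$, so that $\mathbb E\ln\det C_k'\le L_{k-1}$. One also has

$$
\det C_k=\frac{\det C_k'}{\det(C_k^{-1})_{kk}},\qquad C_k^{-1}\ge R_k .
$$

It follows that $L_k-L_{k-1}\le-\mathbb E\ln\det(R_k)_{kk}$.

By invariance, the entries of $(R_k)_{kk}$ may be treated as quadratic forms in a uniform unit vector. Hence $\mathbb E\|(R_k)_{kk}-G_k\|^2\le K/(\delta^2k)$. Concavity of $\ln\det$ gives

$$
\ln\det G_k-\ln\det(R_k)_{kk}\le\operatorname{Tr}\Big[\big((R_k)_{kk}\big)^{-1}\big(G_k-(R_k)_{kk}\big)\Big].
$$

Take expectations, using (14) and $\mathbb E\ln\det G_k^{-1}\le\ln\det\Theta_k$. The result is

$$
L_k-L_{k-1}\le\ln\det\Theta_k+\frac{K}{\delta\sqrt k}.
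$$

Inserting this in (16), one obtains

$$
2h\le\frac{2}{N(N-1)}\sum_{k=1}^{N-1}(N-k)\ln\det\Theta_k+o(1).
$$

The weights sum to one, and the weighted average of $\ln(k/N)$ tends to $\int_0^12(1-t)\ln t\,dt=-\frac32$. One can therefore choose $k=k(N)$ such that

$$
\ln\det\Big(\frac kN\Theta_k\Big)\ge2h-\tfrac32D-o(1). \tag{17}
$$

Along a subsequence, $k/N\to t$ and $\Theta_k\to\Theta$. Since $\Theta\le K$, Eq. (17) forces $t>0$ and $t\Theta\ge\kappa$, where $\kappa>0$ does not depend on $\delta$.

The interval $[\frac5{3t},\frac5{2t}]$ contains an integer $n\ge2$, because it either contains $2$ or has length at least one. For this $n$, the number $\alpha=1/(nt)$ lies in $[\frac25,\frac35]$, so $\alpha(1-\alpha)\ge\frac6{25}$. By (15), the inequality (10) holds with $\Lambda=\frac6{25}t\Theta-\delta$.

For small $\delta$ this matrix is positive definite. Concavity of $\ln\det$ and (17) give

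$$
\tfrac12\ln\det\operatorname{Re}\Lambda\ \ge\ \tfrac12\ln\det\Lambda\ \ge\ h-\Big(\frac34+\frac12\ln\frac{25}{6}\Big)D-O(\delta).
$$

The bracket is smaller than $1.47$. For small enough $\delta$, Eqs. (7) and (11) now prove (6), with covariance $\operatorname{Re}\Lambda$.

### F. Free Energy and Ground State Energy

Let $V$ be convex and confining. Appendix B reduces (1) and (2) to the case in which the Boltzmann measures, respectively the squared ground states, form a regular ensemble along a subsequence realizing the lower limit.

For the Boltzmann measure, $f_N=\mathbb E\operatorname{tr}V(X)-h(X)$, and $f_N$ is bounded. So $h(X)$ converges to a finite $h$, and (6) gives

$$
\lim f_N=\tau V(x)-h\ \ge\ \tau V(m+s_\Lambda)-\tfrac12\ln\det\Lambda-\tfrac32D\ \ge\ f_{\rm sc}-\tfrac32D.
$$

This proves (1).

For the ground state $\psi$, let $X$ have density $\psi^2$. Put $\xi_i=-N^{-1}\nabla_i\ln\psi^2$ and $(J_N)_{ij}=\mathbb E\operatorname{tr}\xi_i\xi_j$. Then

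$$
e_N=\frac{\hbar^2}{8}\operatorname{Tr}J_N+\mathbb E\operatorname{tr}V(X).
$$

The real matrices $J_N$ are therefore bounded, and one may assume $J_N\to J$.

Take $k=N-1$, and let $\tilde v$ be the column of $\xi$ corresponding to $v$. Integration by parts in the last column gives $N\mathbb E[\tilde vv^*\mid X_{[k]}]=1$. The Cramér–Rao inequality then reads

$$
C_k^{-1}\le N\,\mathbb E[\tilde v\tilde v^*\mid X_{[k]}].
$$

All off-diagonal positions of $\xi$ have the same second moments, so $\mathbb EG_k\le\frac N{N-1}J_N$. Since $(\mathbb EG_k)^{-1}\le\Theta_k\le K$, the matrix $J$ is invertible and every limit $\Theta$ satisfies $\Theta\ge J^{-1}$.

Use (15) with $t=1$ and $n=2$, apply (7) and (11), and let $\delta\to0$. This gives $m+s_\Lambda\prec x$ for $\Lambda=\frac14J^{-1}$. Hence

$$
\lim e_N\ \ge\ \frac{\hbar^2}{32}\operatorname{Tr}\Lambda^{-1}+\tau V(m+s_\Lambda)\ \ge\ e_{\rm sc}(\hbar/2),
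$$

which proves (2). In particular, measured from the minimum of $\operatorname{tr}V$, the semicircular energy is at most four times the exact large-$N$ energy.

## III. Examples

### A. Quartic Models and the Matrix Chain

The two-matrix action $\operatorname{tr}(M_1^4+M_2^4+gM_1^2M_2^2)$ of Ref. [4] is convex and confining for $0\le g\le4$. It suffices to check the endpoints. At $g=4$ the action equals

$$
\tfrac14\operatorname{tr}\big[(M_1+M_2)^4+(M_1-M_2)^4\big]+\tfrac12\operatorname{tr}|M_1+iM_2|^4,
$$

which is a sum of fourth powers of Schatten norms.

The chain $\sum_i\operatorname{tr}[(M_{i+1}-M_i)^2+gM_i^4]$ is covered for every $g>0$ and every length. So is any finite lattice model with convex polynomial link terms, bounded below, and convex confining polynomial site terms. For such mild actions (1) is presumably far from the actual error. The next example shows that the worst case is of the stated order.

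### B. Block Matrices near a Hard Wall

Let $W$ be a convex confining polynomial in one variable, and let $D=d^2$. Choose a basis $F_i$ of the hermitian $d\times d$ matrices with $\operatorname{tr}F_iF_j=\delta_{ij}/D$. Every such basis satisfies $\sum_iF_i^2=1$ and $\|F_i\|\le d^{-1/2}$. Consider the convex confining single-trace action

$$
\operatorname{tr}V(M)=D\,\operatorname{tr}W\Big(\sum_iF_i\otimes M_i\Big).
$$

This is a one-matrix model of size $dN$. Thus $f_N[V]=Df_{dN}[W]$, and $\limsup f_N[V]\le Df_{\rm free}[W]$. The free approximation in the $D$ variables, on the other hand, obeys

$$
f_{\rm free}[V]\ge D\big(f_{\rm sc}[W]-O(d^{-1/2})\big). \tag{18}
$$

To see this, take a trial point of finite value in (4). After rescaling, write $b_j=\tau(b_j)+g_j(s_j)$, where the $s_j$ are free standard semicircular variables, $g_j$ is increasing, and $\tau(s_jg_j(s_j))=1$. Jensen's inequality and the semicircular integration by parts formula give, with $\mu$ the semicircle law,

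$$
\chi(b_j)=\iint\ln\frac{g_j(\lambda)-g_j(\lambda')}{\lambda-\lambda'}\,d\mu\,d\mu\le\ln\tau\big(s_jg_j(s_j)\big)=0.
$$

By rotating the basis $F_i$ one may take $c$ symmetric and positive. Put

$$
A_j=\sum_ic_{ij}F_i,\qquad Z=\sum_jA_j\otimes b_j,\qquad S=\sum_jF_j\otimes s_j .
$$

Then $r=\tau(SZ)=\operatorname{Tr}c/D$ is at least $(\det c)^{1/D}$. The trial value is therefore at least $D[\tau W(Z)-\ln r]$.

Let $(m,\sigma^2)$ realize $f_{\rm sc}[W]$. Expand $W'(m+\sigma\lambda)=\sum_p\gamma_pU_p(\lambda)$ in the orthonormal polynomials of $\mu$. Stationarity means $\gamma_0=0$ and $\gamma_1=1/\sigma$. The Chebyshev recursion and $\sum F_j^2=1$ give

$$
U_p(S)=\sum_{j_1,\dots,j_p}F_{j_1}\cdots F_{j_p}\otimes{:}s_{j_1}\cdots s_{j_p}{:}\,,
$$

where the Wick products are orthonormal. In particular $S$ is standard semicircular. The tangent inequality for $\tau W$ at $m+\sigma S$ becomes

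$$
\tau W(Z)\ge\tau W(m+\sigma S)+\frac r\sigma-1+\sum_{p\ge2}\gamma_p\sum_j\operatorname{tr}(F_j^pA_j)\,\tau\big(U_p(s_j)g_j(s_j)\big).
$$

One has $\sum_j\|F_j\|_2^2=1$ and $\sum_j\|A_j\|_2^2\|g_j\|_2^2\le\|Z\|_2^2$. By Cauchy–Schwarz the last term is $O(d^{-1/2})\|Z\|_2$, with a constant depending only on $W$.

Since $r\le\|Z\|_2$ and $W$ is confining, $\|Z\|_2$ is bounded independently of $d$ on trial points of value at most $Df_{\rm sc}[W]$. The inequality $r/\sigma-1\ge\ln(r/\sigma)$ now gives (18).

Finally take $W(\lambda)=\lambda+(\lambda/3-1)^{2L}$ and let $L\to\infty$. The square of a standard semicircular variable has support $[0,4]$, mean $1$ and $\chi=-\frac14$. Hence $f_{\rm free}[W]\le\frac54+o(1)$. The optimal semicircles stay in a compact family, and their limit points are supported in $[0,6]$. Consequently

$$
f_{\rm sc}[W]\ge\min_{m\ge2\sigma}(m-\ln\sigma)-o(1)=1+\ln2-o(1).
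$$

Choose first $L$ and then $d$ large. For any $\varepsilon>0$, the error of the full method of Ref. [4] then exceeds $(\ln2-\frac14-\varepsilon)D$.

### C. Commuting Variables

At $N=1$, the corresponding trial distributions are the invertible affine images of product measures. Let $D\ge2$ be a power of two, and let $H$ be an orthogonal matrix with entries $\pm D^{-1/2}$. Take

$$
V(x)=\sum_ix_i^D+\sum_i(Hx)_i^D.
$$

This polynomial is convex and confining, so (1) applies to it at large $N$. At $N=1$, however, the error is at least $D(\frac14\ln D-6)$.

Ordinary Lebesgue measure may be used, since the normalization cancels. By Šidák's inequality, Ref. [19], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The set on which all $|x_i|$ and $|(Hx)_i|$ are at most one therefore has volume at least $(\sqrt{2\pi}\cdot0.68^2)^D\ge1$. Thus the exact free energy is at most $2D$.

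Take a trial vector $x=m+cb$ with independent centered $b_j$, normalized by $\mathbb E|b_j|=1$. Each $b_j$ has entropy at most $1+\ln2$. Put $E=\mathbb EV(x)$, and let $b'$ be an independent copy of $b$. Every row $a$ of $c$ or of $Hc$ satisfies

$$
2E^{1/D}\ge\|a\cdot(b-b')\|_{L^D}\ge\tfrac12\|a\|_1.
$$

For the second inequality, keep only the event, of probability $2^{-D}$, that the signs of the $b_j-b_j'$ match those of the $a_j$. Then use $\mathbb E|b_j-b_j'|\ge1$.

The columns $c_j$ of $c$ obey

$$
\|c_j\|_2^2\le\|Hc_j\|_1\|Hc_j\|_\infty\le D^{-1/2}\|Hc_j\|_1\|c_j\|_1 .
$$

Their average Euclidean length is therefore at most $4E^{1/D}D^{-1/4}$. Hadamard's inequality gives $|\det c|\le4^DE\,D^{-D/4}$. The trial free energy is thus at least

$$
E-\ln E+\tfrac14D\ln D-(1+\ln8)D,
$$

which proves the claim.

## IV. Summary

For convex confining single-trace polynomial actions, the free variational approximation has a universal large-$N$ error bar. The worst-case error in the free energy per matrix and per $N^2$ lies between $\ln2-\frac14\approx0.44$ and $\frac32$. Its exact value has not been determined here. In quantum mechanics, the semicircular calculation performed at $\hbar$ and at $\hbar/2$ encloses the large-$N$ ground state energy.

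The bound on the free energy is a property of large matrices, since for commuting variables the error per variable is unbounded. Nothing is claimed for nonconvex actions, which include the commutator interaction and the model $\operatorname{tr}M_1^2M_2^2$ on which the method failed in Ref. [4].

## Appendix A: Compression by a random projection

Let $R$ be a deterministic operator on $\mathbb C^D\otimes\mathbb C^k$ with spectrum in a fixed compact subset of $(0,\infty)$, and let $G=\frac1k\sum_aR_{aa}$. Let $P$ be a Haar distributed projection on $\mathbb C^k$ whose normalized trace tends to $\alpha\in(0,1)$. The claim is that the negative part of

$$
P\big[R^{-1}-(1-\alpha)G^{-1}\otimes1\big]P
$$

has expected trace $o(k)$, uniformly in $R$. Boundedness then gives the same statement in $L^2$. By conditioning, it also holds for a fixed $P$ and a random $R$ with invariant law.

It suffices to treat sequences along which the $D^2$ blocks of $R$ of size $k\times k$ converge in joint distribution. Let $r\in M_D(\mathcal M)$ be the limit, and put $g=(\mathrm{id}\otimes\tau)r$. By asymptotic freeness, Ref. [2], $P$ converges to a projection $p$ free from $\mathcal M$. It is therefore enough to prove

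$$
p\,r^{-1}p\ge(1-\alpha)\,g^{-1}\otimes p. \tag{A1}
$$

In the free product Hilbert space, let $\Pi$ project onto the vacuum and the reduced words which do not begin with a letter of $\mathcal M$. Then $\Pi r\Pi=g\otimes\Pi$. In the formula

$$
\langle\phi,r^{-1}\phi\rangle=\sup_\omega\,[2\operatorname{Re}\langle\phi,\omega\rangle-\langle\omega,r\omega\rangle],
$$

restrict $\omega$ to the range of $1\otimes\Pi$. This gives $r^{-1}\ge g^{-1}\otimes\Pi$.

The remaining words begin in $\mathcal M$, so $\Pi^\perp p\,\Pi^\perp=\alpha\Pi^\perp$. Hence $\|p\,\Pi^\perp p\|\le\alpha$, and $p\,\Pi\,p\ge(1-\alpha)p$. This proves (A1).

## Appendix B: Regularity of Boltzmann measures and ground states

Let $V$ be convex and confining, and put $Q=\mathbb E\sum_i\operatorname{tr}X_i^2$. Gaussian trial states bound $f_N$ and $e_N$ from above. For the Boltzmann measure and the ground state, respectively, confinement gives

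$$
f_N\ge aQ-b-\tfrac D2\ln(Q/D),\qquad e_N\ge aQ-b.
$$

Thus $f_N$, $e_N$ and $Q$ are bounded uniformly in $N$.

Adding $\eta\sum_iM_i^2$ to $V$ consequently raises $f_N$ and $e_N$ by at most $K\eta$. It does not lower $f_{\rm sc}$ or $e_{\rm sc}$. So it suffices to prove the lower bounds in (1) and (2) with this term added, for each $\eta>0$.

The Boltzmann density is then $\exp(-\frac12\kappa N\sum_i\operatorname{Tr}M_i^2)$ times a log-concave function, with $\kappa=2\eta$. By Theorem 6.1 of Ref. [20], the ground state in a harmonic plus convex potential is the harmonic ground state times a log-concave function. Hence $\psi^2$ has the same form, with $\kappa=2\sqrt{2\eta}/\hbar$. It is unitarily invariant because the ground state is unique.

Such densities satisfy a Poincaré inequality with constant $1/(\kappa N)$, and

$$
\mathbb P(|F-\mathbb EF|>r)\le2e^{-\kappa Nr^2/2}
$$

for 1-Lipschitz functions $F$, cf. Section 4.4 of Ref. [21]. The means $\mathbb EX_i$ are bounded multiples of the identity. Apply the tail bound to $\langle u,X_iu\rangle$, with $u$ in a $\frac14$-net of the unit sphere containing at most $9^{2N}$ points. This bounds all moments of $\|X_i\|$ uniformly in $N$.

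The Poincaré inequality now gives $\operatorname{Var}\operatorname{tr}w(X)=O(N^{-2})$ for every word $w$. By a diagonal argument, every sequence of sizes has a subsequence along which the ensemble is regular.
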